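# Unrealizability with Infinitely Many Examples: A Dichotomy for Decision-Tree Grammars

Claude

*Autonomous unpublished manuscript*

**Abstract.** Some synthesis problems can be shown unrealizable only by considering infinitely many examples at once. Unrealizability logic can express such proofs, but it needs an induction hypothesis for each recursive nonterminal. We ask when exact hypotheses can be computed within linear arithmetic.

We answer this question for *decision-tree grammars*. These grammars may be arbitrarily recursive. Their programs are loop-free, test before they assign, and use linear arithmetic with holes for constants. Each guard is a conjunction of equalities and at most one inequality. Call the equality tests *nested* if, of any two tested quantities, one determines the other. If they are nested, the strongest triple of every nonterminal is expressed by a computable first-order formula of linear arithmetic with array reads, and unrealizability is decidable for Presburger input-output specifications. For every choice of equality tests that is not nested, both conclusions fail for some grammar. In particular, adding one production to the standard infinite-example grammar makes its unrealizability problem undecidable.

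## 1 Introduction

A synthesis problem is *unrealizable* if no program in its grammar meets its specification. For conditional linear integer arithmetic, unrealizability on a finite set of examples is decidable [Hu et al. 2020]. However, finitely many examples do not always suffice.

*Example 1.1* [Kim et al. 2023, Example 5.1]. The goal is to set $x$ to the value of $y$ using the grammar $G_1$:

$$
\begin{array}{ll}
\mathit{Start}\to \mathsf{if}\ B\ \mathsf{then}\ A\ \mathsf{else}\ \mathit{Start}\mid A \qquad & B\to y==E\\
A\to x:=E & E\to 0\mid E+1
\end{array}
$$

A lookup table handles any finite set of inputs with $y\ge0$. No program handles them all, because each program assigns only finitely many values.

Kim, D'Antoni, and Reps [2023] formalize this argument in *unrealizability logic*, whose assertions describe infinite vectors of states. Their proof uses a hypothesis about $\mathit{Start}$ found by hand. The tool Wuldo [Nagy et al. 2024] completes such a proof once it is given a suitable hypothesis, called a *summary*.

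In principle no ingenuity is needed, because every nonterminal has a *strongest triple* that describes its behavior exactly. But the general way to write it down encodes programs in Peano arithmetic [Kim 2024], which gives no decision procedure. This suggests the following question.

> For which grammars like $G_1$ can the strongest triple be written in linear arithmetic, and unrealizability over infinitely many examples be decided?

We show that $G_1$ lies at the boundary. Both tasks remain possible if we add arbitrary mutual recursion, linear assignments at the leaves, and order tests on any number of variables. Both become impossible for the grammar

$$G_2 \;=\; G_1 \text{ together with the production } B\to z==E .$$

*Contributions.* For the decision-tree grammars of Definition 3.1, this paper gives:

- A game that characterizes unrealizability once the guard constants are bounded, and whose length depends only on the number of nonterminals (§3).
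- For nested equality tests, an algorithm that computes exact summaries in linear arithmetic. For Presburger specifications, it decides unrealizability, and also whether finitely many examples suffice to prove it (§4).
- A converse: every set of equality tests that is not nested admits a grammar with no such summary and with undecidable unrealizability (§4.2).

§5 illustrates the summaries, §6 covers related work, and §7 concludes. Appendix A contains the full proofs.

## 2 Motivating Examples

A program contains finitely many guards, so a formula may begin with "there is a bound $M$ on the guard constants." The difficulty is to express the existence of a solution for a *symbolic* $M$.

### 2.1 Challenge 1: Unbounded Depth

*Example 2.1.* Replace the guards of $G_1$ by $B\to y<E\mid z<E$. On inputs $y,z\ge0$, require $x=1$ if $y<z$, and $x=0$ otherwise. Every finite set of inputs is handled by a prefix of the list

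$$z<1\mapsto0,\quad y<1\mapsto1,\quad z<2\mapsto0,\quad y<2\mapsto1,\quad\dots$$

Yet no guard with constant at most $M$ cuts the quadrant $y,z\ge M$, and both outputs are required there. The problem is therefore unrealizable.

The useful depth grows with $M$, so we cannot unroll the grammar a fixed number of times. Instead we use two facts: tests only shrink the set of inputs, and smaller sets are easier to handle. For this grammar, a solution exists exactly when, on the inputs in *every* box, either one assignment is correct or some guard splits off a nonempty part on which one assignment is correct. Thus a universal quantifier replaces the recursion. For a general grammar, we demand progress whenever a nonterminal is revisited.

### 2.2 Challenge 2: Equality Tests

After the tests $y==3$, $y==8,\dots$ have failed, the remaining inputs form a set with arbitrarily many missing rows. A fixed number of integers cannot describe all such sets.

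Suppose, however, that the production for the test can be repeated. Then it is harmless to remove *all* the rows that its then-branch can handle. We call what remains the *core*. Boxes and cores turn out to be the only operations needed.

### 2.3 Why Not Two Equality Tests?

A program of $G_2$ removes rows $y==u$ and columns $z==u$ in some order. A specification can make a row wait for a column, that column wait for another row, and so on. Finding the core then amounts to reachability in an infinite graph. With nested tests, the core can instead be described one level at a time.

## 3 Decision-Tree Grammars and the Shrinking Game

### 3.1 Preliminary Definitions

A *state* is a vector $r\in\mathbb Z^n$. A set or function is *Presburger* if it is given by a first-order formula over $(\mathbb Z,0,1,+,<)$. The theory of this structure is decidable.

A synthesis problem $\langle G,I,\psi\rangle$ is *realizable* if some $t\in L(G)$ satisfies $\psi([\![t]\!](r),r)$ for all $r\in I$. Its specification is Presburger if $I$ and $\psi$ are.

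**Definition 3.1 (Decision-Tree Grammar).** A *decision-tree grammar* has finitely many nonterminals, including a start symbol, and finitely many productions of the forms

$$
\begin{array}{lll}
\text{(leaf)} & N\to s(c), & c\in H,\\
\text{(conditional)} & N\to \mathsf{if}\ \kappa(r)==c\wedge\theta(r,d)\ \mathsf{then}\ N'\ \mathsf{else}\ N'', & (c,d)\in H.
\end{array}
$$

The components, which may differ between productions, are as follows.

- $H$ is a Presburger set of integer tuples. Each use of the production picks its constants afresh from $H$.
- $s(c)$ is a statement with holes, such that $(c,r)\mapsto[\![s(c)]\!](r)$ is a total Presburger function.
- The *key* $\kappa:\mathbb Z^n\to\mathbb Z^k$ is a linear map.
- The *threshold* $\theta$ is a Presburger predicate with $\theta(r,d)\Rightarrow\theta(r,d+1)$.

For a conditional production $p$, we write $\mathrm{lhs}(p)$, $\mathrm{then}(p)$, and $\mathrm{else}(p)$ for $N$, $N'$, and $N''$.

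Thresholds include $y-2z<d$, every linear test without holes, and $\mathsf{true}$. The zero key gives a guard without an equality. A nonterminal such as $E$, which generates variable-free terms over $0,1,+,-$, has a computable semilinear set of values [Hu et al. 2020, §5], and so can be replaced by a set $H$. After removing unit productions, all grammars in §§1–2 fit the definition.

**Definition 3.2 (Nested Keys).** A set of keys is *nested* if their kernels are linearly ordered by inclusion. A grammar is nested if its keys are.

For example, the guards $y-z<E$, $\;y==E\wedge z<E$, and $y==E\wedge z==E$ have the nested keys $0$, $y$, and $(y,z)$. The keys $y$ and $z$ of $G_2$ are not nested.

A *vector-state* is an array of states indexed by $\mathbb N$. Finite vectors can be padded by repetition. A *linear assertion* is a Presburger formula that may also read entries of vector-states. It has no quantifiers over arrays.

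**Definition 3.3 (Exact Summary).** An assertion $Q_N(\pi,\sigma)$ is an *exact summary* of $N$ if it holds precisely when some $t\in L(N)$ satisfies $\sigma[i]=[\![t]\!](\pi[i])$ for all $i$.

Then $\{|\sigma=\pi|\}\;N\;\{|Q_N|\}$ is the strongest triple of Kim et al. [2023, Lemma 4.4], with the logic's scratch variables $e_t,b_t$ omitted.

### 3.2 Basic Definitions for the Game

Fix a decision-tree grammar and an arbitrary relation $\Psi$ between outputs and inputs. Delete the nonterminals with empty language and the productions that mention them. This step is effective.

A program is *$M$-bounded* if its guard constants have absolute value at most $M$. Compute an $M_0$ such that every nonterminal has an $M_0$-bounded program, and fix $M\ge M_0$. A *guard of $p$* now means a set $\{r:\kappa_p(r)=c\wedge\theta_p(r,d)\}$, where $(c,d)\in H_p$ is bounded by $M$. There are finitely many guards.

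A set $R\subseteq\mathbb Z^n$ is *$N$-solvable* if some $M$-bounded $t\in L(N)$ satisfies $\Psi([\![t]\!](r),r)$ for all $r\in R$.

**Definition 3.4 (Box).** A *box* is an intersection of zero or more sets of the forms $\{r:\kappa_p(r)=c\}$, $\{r:\theta_p(r,d)\}$, and $\{r:\neg\theta_p(r,d)\}$, with $c$ and $d$ bounded by $M$.

Boxes form a finite family that is closed under intersection and contains every guard. A box needs at most four defining sets per production: two equalities, one threshold, and one negated threshold. Hence a fixed number of integers describes any box, independently of $M$.

**Definition 3.5 (Core).** Let $U$ be a set of conditional productions. A set $T$ is *$U$-irreducible* if, for every guard $g$ of every $p\in U$, the set $T\cap g$ is empty or not $\mathrm{then}(p)$-solvable. The largest $U$-irreducible subset of $R$ is denoted $\mathrm{core}_U(R)$.

The core exists because solvability passes to subsets, so any union of $U$-irreducible sets is $U$-irreducible.

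### 3.3 The Rules of the Game

Let $\mathcal U$ be a set of conditional productions. The *shrinking game* $\Gamma_{\mathcal U}(N,R)$ is played by Synthesizer and Refuter, starting from $(N_0,R_0)=(N,R)$. Round $i$ proceeds as follows.

1. **Repeat.** If $N_i=N_j$ for some $j<i$, the game ends. Synthesizer wins iff $R_i\ne T_j$.
2. **Shrink.** Otherwise Refuter picks a box $P_i$ and a set $U_i\subseteq\mathcal U$. Let $T_i=\mathrm{core}_{U_i}(R_i\cap P_i)$.
3. **Produce.** Synthesizer picks a production $p_i$ of $N_i$. If it is a leaf, Synthesizer picks its constants and the game ends. Synthesizer then wins iff the leaf satisfies $\Psi$ on $T_i$. If it is a conditional, Synthesizer picks a guard $g_i$ of $p_i$.
4. **Branch.** Refuter sets $(N_{i+1},R_{i+1})$ to $(\mathrm{then}(p_i),T_i\cap g_i)$ or to $(\mathrm{else}(p_i),T_i\setminus g_i)$.

Every play satisfies $R_0\supseteq T_0\supseteq R_1\supseteq T_1\supseteq\cdots$. The number of rounds is at most one more than the number of nonterminals.

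## 4 Definability, Decidability, and Their Limits

For a nested grammar, realizability is a first-order property of the specification.

**Theorem 4.1 (Definability).** *Given a nested decision-tree grammar and a nonterminal $N$, one can compute a sentence $\Phi_N(R,\Psi)$ of Presburger arithmetic with two extra relation symbols such that, for all $R\subseteq\mathbb Z^n$ and $\Psi\subseteq\mathbb Z^n\times\mathbb Z^n$,*

$$\Phi_N(R,\Psi)\iff\exists t\in L(N).\ \forall r\in R.\ \Psi([\![t]\!](r),r).$$

Here $R$ and $\Psi$ need not be definable, or even computable.

**Corollary 4.2 (Summaries and Decidability).** *For nested decision-tree grammars $G$:*

1. *Every nonterminal has an exact summary that is a linear assertion, and this assertion can be computed.*
2. *Given $G$ and Presburger $I,\psi$, it is decidable whether $\langle G,I,\psi\rangle$ is unrealizable.*
3. *Given the same data, it is decidable whether $\langle G,I',\psi\rangle$ is unrealizable for some finite $I'\subseteq I$.*

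### 4.1 A Sketch of the Proof of Definability

The proof rests on two lemmas. The first does not need nested keys.

**Lemma 4.3 (Soundness and Completeness of the Game).** *Consider any decision-tree grammar and any $M\ge M_0$. Suppose that $\mathcal U$ contains every conditional production whose key is not constant on $R$. Then Synthesizer has a winning strategy in $\Gamma_{\mathcal U}(N,R)$ iff $R$ is $N$-solvable.*

Synthesizer wins by following solutions of least height. Refuter wins by shrinking to a minimal unsolvable set, taking cores only for productions that can be repeated. When the play returns to a nonterminal, it has traversed a cycle of the grammar, so the productions on that cycle can be repeated too. Refuter could therefore have anticipated all of the shrinking along the cycle. By minimality, none occurred.

The second lemma uses nesting. List the kernels as $\mathbb Z^n=K_0\supsetneq K_1\supsetneq\dots\supsetneq K_h$, adding $K_0$ if necessary. A conditional production has *level* $k$ if its key has kernel $K_k$.

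**Lemma 4.4 (Cores, Level by Level).** *In a nested grammar, let $V$ consist of productions of level greater than $k$, and $W$ of productions of level $k$. Then $r\in\mathrm{core}_{V\cup W}(R)$ iff there is a box $P$ such that*

$$\mathrm{core}_V\bigl(R\cap P\cap(r+K_k)\bigr)$$

*contains $r$ and is $W$-irreducible.*

Theorem 4.1 follows by alternating the two lemmas, from level $h$ down to level $0$. Definable cores make the game definable, and the game in turn makes the cores of the next level definable.

### 4.2 Undecidability and the Dichotomy

**Theorem 4.5 (Two Equality Tests).** *Let $I$ be the set of states with $x=0$ and $y,z\ge0$.*

1. *There is a computable family of Presburger specifications $\psi_a$, $a\ge1$, such that $\{a:\langle G_2,I,\psi_a\rangle\text{ is unrealizable}\}$ is $\Pi^0_1$-complete. Each of these problems is realizable on every finite subset of $I$.*
2. *No linear assertion is an exact summary of the start symbol of $G_2$.*

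Thus the undecidability comes entirely from having infinitely many examples. The construction works for any two keys with incomparable kernels, which gives the following classification.

**Theorem 4.6 (Dichotomy).** *Let $\mathcal K$ be a finite set of linear maps on $\mathbb Z^n$, and consider the class of all decision-tree grammars with keys in $\mathcal K$. The following are equivalent.*

1. *$\mathcal K$ is nested.*
2. *Every nonterminal of every grammar in the class has a linear assertion as an exact summary.*
3. *Unrealizability is decidable for grammars in the class and Presburger specifications.*

The theorem classifies sets of keys. An individual grammar that is not nested may still be easy.

The other restrictions in Definition 3.1 cannot simply be dropped either. Allowing assignments before tests gives undecidability even for a single example [Kim et al. 2023, Theorem 4.6 and its proof]. We add two further limits.

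**Proposition 4.7 (Other Relaxations).** *Unrealizability for Presburger specifications becomes undecidable if nested decision-tree grammars are extended with either (1) guards that conjoin two thresholds, or (2) leaves that multiply a variable by a hole.*

## 5 The Power of Exact Summaries

### 5.1 Hypotheses That Need No Search

Exact summaries are inductive. If the behavior of each branch comes from a program of the corresponding nonterminal, then the merged behavior comes from a program of the left-hand side. They can therefore serve as the hypotheses of the HP rule of unrealizability logic.

They are also always strong enough. If $\pi$ enumerates $I$, then

$$\forall\sigma.\ \ Q_{\mathit{Start}}(\pi,\sigma)\Rightarrow\exists i.\ \neg\psi(\sigma[i],\pi[i])$$

holds exactly when the problem is unrealizable. One summary thus serves for every specification.

*Example 5.1.* For $G_1$, write $y_0[i]$ for the input value of $y$, and $x[i],y[i]$ for the outputs. The exact summary is equivalent to

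$$
\begin{aligned}
&\bigl(\forall i.\ y[i]=y_0[i]\wedge x[i]\ge0\bigr)\ \wedge\\
&\exists M\ge0.\ \forall i,j.\ \bigl(y[i]=y[j]\ \vee\ (y[i]\notin[0,M]\wedge y[j]\notin[0,M])\bigr)\Rightarrow x[i]=x[j].
\end{aligned}
$$

Substituting the desired behavior $x[i]=y[i]=y_0[i]=i$ gives a false Presburger sentence, as $i=M+1$ and $j=M+2$ show. This settles Example 1.1.

Our decision procedure works by such substitution. It does not require deciding arbitrary implications between assertions about arrays.

### 5.2 Richer Specifications

Because $\Phi_N$ is independent of the specification, parts (2) and (3) of Corollary 4.2 hold for specifications in any decidable expansion of Presburger arithmetic. One example is Büchi arithmetic, which can express "$y$ is a power of two."

Specifications may also contain auxiliary variables. If $I$ and $\psi$ are Presburger formulas with parameters, then $\neg\Phi_{\mathit{Start}}(I,\psi)$ is a Presburger formula that defines exactly the parameter values for which the problem is unrealizable.

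## 6 Related and Future Work

*Unrealizability.* Hu et al. [2019] observed that finitely many examples may not suffice. Hu et al. [2020] decide unrealizability on finitely many examples for conditional linear integer arithmetic, with richer expression grammars than ours. Theorem 4.5 and Proposition 4.7 show that their result does not extend to Presburger sets of examples. Corollary 4.2 gives a class for which it does.

Caulfield et al. [2015] study the decidability of syntax-guided synthesis for several theories. They also raise a question about conditional affine expressions of unbounded depth with arbitrary coefficients, which we do not address.

*Summaries for Sets of Programs.* Vector-states and strongest triples are due to Kim et al. [2023]. Nagy et al. [2024] derive proofs from supplied summaries and phrase the search for summaries as another synthesis problem. Kim et al. [2025] determine what a compositional semantics of sets of programs must record. Kim [2024] expresses general synthesis in first-order arithmetic with multiplication. To our knowledge, the computation of exact linear summaries for infinite vector-states, and its boundary, have not been studied before.

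*Origins of the Techniques.* Bounding the constants in a finite collection of tests is familiar from monadic decomposability and recognizable separability [Hague et al. 2020; Collins et al. 2024]. Those problems allow arbitrary Boolean combinations of tests, whereas here a grammar controls how tests are combined. The criterion in §2.1 is the principle behind Rivest's [1987] greedy algorithm for decision lists. Stopping a play at its first cycle goes back to Ehrenfeucht and Mycielski [1979]; see also Aminof and Rubin [2014]. Our game stops when only the nonterminal repeats, and the Shrink move is what makes that exact.

*Future Work.* We have not determined the complexity of the decision problem, and we make no claim of practical efficiency. We also leave open the classification for arbitrary Boolean combinations of tests in guards.

## 7 Conclusion

For decision-tree grammars with nested equality tests, exact hypotheses about infinitely many examples can be computed in linear arithmetic, and they decide unrealizability for Presburger specifications. This holds however the grammar recurses. Two equality tests that are not nested suffice to lose both properties.

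## References

- B. Aminof and S. Rubin. 2014. First cycle games. arXiv:1404.0843.
- B. Caulfield, M. N. Rabe, S. A. Seshia, and S. Tripakis. 2015. What's decidable about syntax-guided synthesis? arXiv:1510.08393.
- E. R. Collins, C. Köcher, and G. Zetzsche. 2024. The complexity of separability for semilinear sets and Parikh automata. arXiv:2410.00548.
- J. H. Conway. 1987. FRACTRAN: A simple universal programming language for arithmetic. In *Open Problems in Communication and Computation*. Springer.
- A. Ehrenfeucht and J. Mycielski. 1979. Positional strategies for mean payoff games. *International Journal of Game Theory* 8.
- M. Hague, A. W. Lin, P. Rümmer, and Z. Wu. 2020. Monadic decomposition in integer linear arithmetic. arXiv:2004.12371.
- Q. Hu, J. Breck, J. Cyphert, L. D'Antoni, and T. Reps. 2019. Proving unrealizability for syntax-guided synthesis. *CAV*. arXiv:1905.05800.
- Q. Hu, J. Cyphert, L. D'Antoni, and T. Reps. 2020. Exact and approximate methods for proving unrealizability of syntax-guided synthesis problems. *PLDI*. arXiv:2004.00878.
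- J. Kim. 2024. Program synthesis is $\Sigma^0_3$-complete. arXiv:2405.16997.
- J. Kim, L. D'Antoni, and T. Reps. 2023. Unrealizability logic. *POPL*. arXiv:2211.07117.
- J. Kim, S. Nagy, T. Reps, and L. D'Antoni. 2025. Semantics of sets of programs. arXiv:2410.16102.
- Y. Matiyasevich. 1993. *Hilbert's Tenth Problem*. MIT Press.
- S. Nagy, J. Kim, T. Reps, and L. D'Antoni. 2024. Automating unrealizability logic: Hoare-style proof synthesis for infinite sets of programs. *OOPSLA*. arXiv:2401.13244.
- R. L. Rivest. 1987. Learning decision lists. *Machine Learning* 2.

## A Proofs

We begin with the game, using the conventions of §3.2. Three facts follow directly from the definitions.

- **(F1)** Subsets of $N$-solvable sets are $N$-solvable. The empty set is always solvable, because $M\ge M_0$.
- **(F2)** Let $g$ be a guard of $p$. If $R\cap g$ is $\mathrm{then}(p)$-solvable and $R\setminus g$ is $\mathrm{else}(p)$-solvable, then $R$ is $\mathrm{lhs}(p)$-solvable.
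- **(F3)** Let $T\subseteq R$ be $U$-irreducible, and let $g$ be a guard of $p\in U$. If $R\cap g$ is $\mathrm{then}(p)$-solvable, then $T\cap g=\emptyset$.

Say that $R$ *passes* from $N$ to $N'$ if $N'$ is reached from $N$ by zero or more steps of the following kinds:

- from $\mathrm{lhs}(p)$ to $\mathrm{then}(p)$, where some guard of $p$ contains $R$;
- from $\mathrm{lhs}(p)$ to $\mathrm{else}(p)$, where some guard of $p$ is disjoint from $R$.

Passing is transitive and is inherited by subsets of $R$. At each step the other branch receives the empty set, so (F1) and (F2) give:

- **(F4)** If $R$ passes from $N$ to $N'$ and is $N'$-solvable, then it is $N$-solvable.

Call $p$ *repeatable at $(X,R)$* if $R$ passes from $X$ to $\mathrm{lhs}(p)$ and from $\mathrm{else}(p)$ to $X$. This property is also inherited by subsets.

**Lemma A.1 (Pumping).** *If every $p\in U$ is repeatable at $(X,R)$ and $\mathrm{core}_U(R)$ is $X$-solvable, then $R$ is $X$-solvable.*

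*Proof.* Let $D_0=R$. While $D_k$ is not $U$-irreducible, choose $p\in U$ and a guard $g$ of $p$ such that $D_k\cap g$ is nonempty and $\mathrm{then}(p)$-solvable, and put $D_{k+1}=D_k\setminus g$. No guard is chosen twice, so the process stops at a $U$-irreducible set $D_m$. By (F3), every $D_k$ contains $\mathrm{core}_U(R)$. Hence $D_m=\mathrm{core}_U(R)$, which is $X$-solvable.

Suppose that $D_{k+1}$ is $X$-solvable, and let $p$ be the production chosen at step $k$. By (F4), $D_{k+1}$ is $\mathrm{else}(p)$-solvable. By (F2), $D_k$ is $\mathrm{lhs}(p)$-solvable. By (F4) again, $D_k$ is $X$-solvable. Downward induction gives the claim for $D_0$. ∎

**Proof of Lemma 4.3 (Soundness and Completeness of the Game).**

*Suppose that $R$ is $N$-solvable.* Let $\rho(X,T)$ be the least height of an $M$-bounded program of $X$ that satisfies $\Psi$ on $T$. Synthesizer always plays the root production and constants of a program attaining $\rho(N_i,T_i)$. Any leaf played is then correct, and each conditional gives

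$$\rho(N_{i+1},R_{i+1})<\rho(N_i,T_i)\le\rho(N_i,R_i)<\infty .$$

If $N_i=N_j$ with $j<i$, it follows that $\rho(N_j,R_i)<\rho(N_j,T_j)$. So $R_i\ne T_j$, and Synthesizer wins.

*Suppose that $R$ is not $N$-solvable.* We give a winning strategy for Refuter that keeps $R_i$ not $N_i$-solvable. Call a pair $(P,U)$, with $P$ a box and $U\subseteq\mathcal U$, *admissible in round $i$* if the set $T=\mathrm{core}_U(R_i\cap P)$ satisfies two conditions:

- $T$ is not $N_i$-solvable;
- every $p\in U$ is repeatable at $(N_i,T)$.

There are finitely many pairs, and $(\mathbb Z^n,\emptyset)$ is admissible. Refuter plays an admissible pair whose set $T$ is minimal under inclusion.

Any leaf now loses for Synthesizer. After a conditional, Refuter takes the then-branch if it is unsolvable. Otherwise Refuter takes the else-branch, which is unsolvable by (F2).

Suppose that the play ends with $N_i=N_j=X$ for some $j<i$. We must show that $R_i=T_j$. For each round $k$ with $j\le k<i$, define a box $B_k$ by cases.

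- **(a)** Refuter took the then-branch. Put $B_k=g_k$.
- **(b)** Refuter took the else-branch and $p_k\notin\mathcal U$. Let $(c,d)$ be the constants of $g_k$. The key of $p_k$ is constant on $R$. If its value is $c$, put $B_k=\{r:\neg\theta_{p_k}(r,d)\}$. Otherwise put $B_k=\mathbb Z^n$.
- **(c)** Refuter took the else-branch and $p_k\in\mathcal U$. Put $B_k=\mathbb Z^n$.

In cases (a) and (b), $R_{k+1}=T_k\cap B_k$. In case (c), the strategy ensures that $T_k\cap g_k$ is $\mathrm{then}(p_k)$-solvable. With $k$ ranging over $j\le k<i$, set

$$P=\bigcap_k(P_k\cap B_k),\qquad U=\bigcup_kU_k\ \cup\ \{p_k:\text{case (c) holds at }k\},\qquad T=\mathrm{core}_U(R_j\cap P).$$

*Claim 1: $T=\mathrm{core}_U(R_i)$.* We first show by induction that $T\subseteq R_k$ for $j\le k\le i$. This holds for $k=j$. Suppose that $T\subseteq R_k$ with $k<i$. Then $T$ is a $U_k$-irreducible subset of $R_k\cap P_k$, so $T\subseteq T_k$. In cases (a) and (b), $T\subseteq B_k$. In case (c), (F3) gives $T\cap g_k=\emptyset$. In all cases $T\subseteq R_{k+1}$.

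By construction, $R_i\subseteq R_j\cap P$. Thus $T\subseteq R_i\subseteq R_j\cap P$. Since $T$ is the largest $U$-irreducible subset of $R_j\cap P$, it is also the largest one of $R_i$.

*Claim 2: every $p\in U$ is repeatable at $(X,R_i)$.* For $j\le k<i$ we have $R_i\subseteq R_{k+1}$, so $R_i$ passes from $N_k$ to $N_{k+1}$. Hence $R_i$ passes from $X$ to each of $N_j,\dots,N_i$, and from each of them to $X$.

If $p=p_k$ in case (c), then $\mathrm{lhs}(p)=N_k$ and $\mathrm{else}(p)=N_{k+1}$, and the claim follows. If $p\in U_k$, then $p$ is repeatable at $(N_k,T_k)$ by admissibility, and hence at $(N_k,R_i)$. Composing with the passages between $X$ and $N_k$ proves the claim.

The set $R_i$ is not $X$-solvable. By the two claims and Lemma A.1, neither is $T$. Since $T\subseteq R_i$, every $p\in U$ is repeatable at $(X,T)$. Therefore $(P,U)$ was admissible in round $j$. But $T\subseteq R_i\subseteq T_j$, and $T_j$ was minimal. So $R_i=T_j$, and Refuter wins. ∎

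We next turn the game into a formula.

**Proof of Lemma 4.4 (Cores, Level by Level).** Put $C=r+K_k$.

If the displayed set is $W$-irreducible, then it is a $(V\cup W)$-irreducible subset of $R$. If it also contains $r$, then $r\in\mathrm{core}_{V\cup W}(R)$.

Conversely, let $r\in\mathrm{core}_{V\cup W}(R)$, and put $T=\mathrm{core}_{V\cup W}(R)\cap C$. Because the keys are nested, each guard of level at least $k$ is contained in $C$ or disjoint from it. Hence $T$ is $(V\cup W)$-irreducible.

Let $P$ be the least box containing $T$, and let $T'=\mathrm{core}_V(R\cap P\cap C)$. Then $r\in T\subseteq T'$. It remains to show that $T'$ is $W$-irreducible.

Suppose that $g$ is a guard of $p\in W$ such that $T'\cap g$ is nonempty and $\mathrm{then}(p)$-solvable. Since $g$ has level $k$ and meets $C$, it equals $C\cap\{r':\theta_p(r',d)\}$ for some $|d|\le M$. By (F3), $T\cap g=\emptyset$. So $T$ lies in the box $\{r':\neg\theta_p(r',d)\}$. The least box $P$ lies there too, which gives $T'\cap g=\emptyset$, a contradiction. ∎

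**Proof of Theorem 4.1 (Definability).** If $L(N)$ is empty, take $\Phi_N=\mathsf{false}$. Otherwise adopt the conventions of §3.2.

All formulas below may mention $R$, $\Psi$, and the variable $M$. They are correct for every $M\ge M_0$ and every $\Psi$. Since $R$ is uninterpreted, we may replace it by any set that we have already defined, even one with integer parameters.

Let $\mathcal U_k$ be the set of conditional productions of level greater than $k$. For $k=h,\dots,0$ we construct:

- **(A$_k$)** for each $U\subseteq\mathcal U_k$, a formula for $r\in\mathrm{core}_U(R)$, correct for all $R$;
- **(B$_k$)** for each nonterminal $X$, a formula $\mathrm{Sol}_{k,X}(R)$ for "$R$ is $X$-solvable," correct whenever $R$ lies in one coset of $K_k$.

For (A$_h$), we have $U=\emptyset$ and the core is $R$.

*From (A$_k$) to (B$_k$).* Keys of level at most $k$ are constant on a coset of $K_k$. By Lemma 4.3, it suffices to express that Synthesizer wins $\Gamma_{\mathcal U_k}(X,R)$. We define a formula $\mathrm{Win}(N_i,R_i)$ by recursion along the play, leaving the earlier rounds implicit.

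If $N_i=N_j$ with $j<i$, the formula is $\exists r.\ r\in T_j\wedge r\notin R_i$. Otherwise it says that, for every box $P_i$ and every $U_i\subseteq\mathcal U_k$, with $T_i=\mathrm{core}_{U_i}(R_i\cap P_i)$, one of the following holds:

- For some leaf production $N_i\to s(c)$, we have $\exists c\in H.\ \forall r\in T_i.\ \Psi([\![s(c)]\!](r),r)$.
- For some conditional production $p$ of $N_i$ and some guard $g$ of $p$, we have $\mathrm{Win}(\mathrm{then}(p),T_i\cap g)\wedge\mathrm{Win}(\mathrm{else}(p),T_i\setminus g)$.

Boxes and guards are quantified through tuples of integers of fixed length. Choices of $U_i$ and of productions are finite conjunctions and disjunctions. The set $T_i$ is defined by (A$_k$). The depth of the recursion is bounded by the number of nonterminals. So the result is a finite first-order formula.

*From (A$_k$) and (B$_k$) to (A$_{k-1}$).* Split $U\subseteq\mathcal U_{k-1}$ into $V\subseteq\mathcal U_k$ and a set $W$ of productions of level $k$, and apply Lemma 4.4. The set $T'=\mathrm{core}_V(R\cap P\cap(r+K_k))$ is defined by (A$_k$). Each set $T'\cap g$ lies in one coset of $K_k$, so (B$_k$) lets us express that $T'$ is $W$-irreducible.

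Finally, $K_0=\mathbb Z^n$, and every program is $M$-bounded for some $M\ge M_0$. Hence we can take

$$\Phi_N\;=\;\exists M\ge M_0.\ \mathrm{Sol}_{0,N}(R).$$

Every step of the construction is effective. ∎

**Proof of Corollary 4.2 (Summaries and Decidability).** For (1), substitute the following into $\Phi_N$:

$$R(r):\ \exists i.\ \pi[i]=r,\qquad\qquad \Psi(r',r):\ \forall i.\ \pi[i]=r\Rightarrow\sigma[i]=r'.$$

For (2), decide the Presburger sentence $\neg\Phi_{\mathit{Start}}(I,\psi)$. For (3), decide $\exists m.\ \neg\Phi_{\mathit{Start}}(I\cap[-m,m]^n,\psi)$. ∎

We now prove the negative results.

**Proof of Theorem 4.5 (Two Equality Tests).** We use the universality of FRACTRAN [Conway 1987]. A finite list of positive rationals defines a partial map $F$ on the positive integers: $F(u)=fu$ for the first $f$ in the list that makes $fu$ an integer. Say that $a$ *halts* if its orbit $u_0=a,\ u_1=F(u_0),\dots$ reaches a point where $F$ is undefined. There is a fixed list for which the set of halting $a$ is $\Sigma^0_1$-complete. The graph of $F$ is Presburger.

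Multiply every fraction by a prime $q$ that divides none of the numerators or denominators. This does not affect halting. Each step now increases the exponent of $q$, so $F$ has no cycles. In particular, $F(u)\neq u$.

Identify $I$ with the pairs $(y,z)\in\mathbb N^2$. Call the test $y==u$ *row $u$*, call $z==u$ *column $u$*, and call both *lines*. A program of $G_2$ is a finite list of lines with values in $\mathbb N$, followed by a default value. Each input receives the value of the first listed line through it, or the default if there is none.

*Part (1).* The specification $\psi_a$ restricts the final value of $x$ as follows, where $u\ge1$.

| Input | Allowed values |
|---|---|
| $(0,0)$ | $\{3\}$ |
| $(u,0)$ | $\{0\}$ if $u=a$, otherwise $\{0,3\}$ |
| $(0,u)$ | $\{1\}$ if $u=a$, otherwise $\{1,3\}$ |
| $(u,u)$ | $\{1,2\}$ |
| $(F(u),u)$, if $F(u)$ is defined | $\{0,2\}$ |
| any other input | all values |

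Suppose that a program satisfies $\psi_a$. Append row $0$ and column $0$ to its list with the default value, and then delete later copies of any repeated line. This does not change the function computed. Call a line *early* if it is listed before both row $0$ and column $0$.

The input $(0,0)$ forces the first of these two lines to have value $3$. If that line is column $0$, the input $(a,0)$ forces row $a$ to be early. If it is row $0$, the input $(0,a)$ forces column $a$ to be early. Moreover:

- If row $u$ is early, then $(u,0)$ forces its value into $\{0,3\}$. Neither value is allowed at $(u,u)$, so column $u$ is listed before row $u$.
- If column $u$ is early, then $(0,u)$ forces its value into $\{1,3\}$. If $F(u)$ is defined, neither value is allowed at $(F(u),u)$, so row $F(u)$ is listed before column $u$.

An infinite orbit would thus give an infinite descending sequence of positions in the list. Hence $a$ halts.

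Conversely, whenever $u_m$ is defined, let $t_m$ be the program

$$\text{col }u_m\mapsto1,\ \ \text{row }u_m\mapsto0,\ \ \dots,\ \ \text{col }u_0\mapsto1,\ \ \text{row }u_0\mapsto0,\ \ \text{col }0\mapsto3,\ \ \text{row }0\mapsto3,$$

with default value $2$. Put $O=\{u_0,\dots,u_m\}$, which contains $a$. The program assigns values as follows.

- $(0,0)$ receives $3$.
- For $u\in O$, the inputs $(u,0)$, $(0,u)$, $(u,u)$ receive $0,1,1$. For other $u\ge1$, they receive $3,3,2$.
- For $k<m$, the input $(u_{k+1},u_k)$ receives $0$.
- For $u\notin O$, the input $(F(u),u)$ receives $0$ or $2$.

So $t_m$ can be wrong only at $(F(u_m),u_m)$. If $a$ halts at $u_m$, then $t_m$ is a solution. The problem is therefore realizable iff $a$ halts.

If $a$ does not halt, the inputs $(u_{m+1},u_m)$ are pairwise distinct. Any finite subset of $I$ omits one of them, and the corresponding $t_m$ is correct on that subset.

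*Part (2).* Suppose that a linear assertion $Q$ is an exact summary. We use it to decide whether $a$ halts. We may assume that $F(a)$ is defined.

Let $F_a(u)=F(u)$ where this is defined, and $F_a(u)=a$ otherwise. Then $F_a(u)\ne u$ for all $u$. Since $F$ has no cycles, any cycle of $F_a$ contains both $a$ and a point where $F$ is undefined. It follows that $F_a$ has a cycle iff $a$ halts.

For $m\ge1$, let $\mathcal E_m$ consist of the examples

$$(u,u)\mapsto1\quad\text{and}\quad(F_a(u),u)\mapsto0,\qquad 1\le u\le m.$$

Suppose that $F_a$ has no cycle. Then the constraints "column $u$ before row $u$" and "row $F_a(u)$ before column $u$," for $1\le u\le m$, are acyclic. List the lines in a compatible order, giving rows the value $0$ and columns the value $1$. This program satisfies $\mathcal E_m$.

Suppose instead that $F_a$ has a cycle $Z\subseteq[1,m]$, and consider the examples with $u\in Z$. Every line that meets them contains one requiring $0$ and one requiring $1$. So the first listed line that meets them makes an error. If no listed line meets them, the default makes an error.

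Thus $a$ halts iff some $\mathcal E_m$ is unrealizable. Enumerate $\mathcal E_m$ by vector-states $\pi_m,\sigma_m$: entry $i$ uses $u=\min(\lfloor i/2\rfloor+1,m)$, the parity of $i$ selects one of the two examples, and the output leaves $y,z$ unchanged. These entries are Presburger functions of $(i,m)$. Hence $\exists m\ge1.\ \neg Q(\pi_m,\sigma_m)$ is a Presburger sentence, computable from $a$, that is true iff $a$ halts. This contradicts the undecidability of halting. ∎

**Proof of Theorem 4.6 (Dichotomy).** By Corollary 4.2, (1) implies (2) and (3).

Suppose that (1) fails. Then there are $\kappa_1,\kappa_2\in\mathcal K$ and integer vectors $v_1\in\ker\kappa_2\setminus\ker\kappa_1$ and $v_2\in\ker\kappa_1\setminus\ker\kappa_2$. Represent $(y,z)\in\mathbb N^2$ by the state $r=yv_1+zv_2$. On such states,

$$\kappa_1(r)=u\,\kappa_1(v_1)\iff y=u,\qquad\qquad\kappa_2(r)=u\,\kappa_2(v_2)\iff z=u.$$

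In particular, the representation is injective.

Take the grammar shaped like $G_2$, with guards $\kappa_j(r)==c$ for $c\in\mathbb N\,\kappa_j(v_j)$, $j=1,2$, and with leaves that assign a natural number to the first variable. On the represented states, its programs are exactly the lists of rows and columns above. Both parts of the proof of Theorem 4.5 apply, with the first variable as the output and the other variables unchanged. So (2) and (3) fail. ∎

**Proof of Proposition 4.7 (Other Relaxations).** For (1), replace the guards of $G_2$ by $c\le y\wedge y\le c'$ and $c\le z\wedge z\le c'$, with $c,c'\in\mathbb N$. All keys are now zero. An equality test is a range with $c=c'$. Conversely, a range followed by a leaf is equivalent to finitely many equality tests followed by that leaf. The grammar therefore computes the same functions as $G_2$, and Theorem 4.5 applies.

For (2), we use the unsolvability of Hilbert's tenth problem [Matiyasevich 1993] in the following form. It is undecidable whether a system of linear equations, together with equations $y_{i_e}y_{j_e}=y_{k_e}$ for $1\le e\le m$, has a solution $\vec y$ in natural numbers.

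Given such a system, let $H$ be the set of natural solutions of its linear equations. Consider the programs

$$\mathsf{if}\ \vec y==\vec c\ \ \mathsf{then}\ (f:=0;\ x_1:=\lambda_1v_1;\ \dots;\ x_m:=\lambda_mv_m)\ \ \mathsf{else}\ f:=1,$$

with $\vec c\in H$ and $\vec\lambda\in\mathbb N^m$. They use a single key.

For each natural vector $\vec y$ there are two inputs, distinguished by a variable $w$. The first has $w=0$ and $v_e=1$ for all $e$. The second has $w=1$ and $v_e=y_{j_e}$ for all $e$. The remaining variables start at $0$. The specification accepts every output with $f=1$. Otherwise it requires, for all $e$, that $x_e=y_{i_e}$ on the first input and $x_e=y_{k_e}$ on the second.

A program is correct iff $\lambda_e=c_{i_e}$ and $\lambda_ec_{j_e}=c_{k_e}$ for all $e$. So the problem is realizable iff the system has a solution. ∎
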